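# Hold, Cycle or Suppress: Globally Optimal Lockdowns for a Discounted SEIR Epidemic with Small Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the globally optimal suppression policies for an SEIR epidemic with a hard ceiling $I$ on prevalence and a discount rate $\delta$. Suppression is the only control. It is bounded and has a linear cost, to which prevalence-dependent costs may be added. We take $I$ small with $\delta/I$ fixed, and start from a state that a full lockdown can contain. The normalized value converges to the solution of a scalar obstacle problem, which selects the regime. Away from the start, the end and the changes of regime, every optimal policy that lets the epidemic advance does one of two things. It holds prevalence exactly at capacity, or it alternates full lockdown and full release, with one contact with capacity per lockdown. Where the obstacle binds strictly, the epidemic stalls. The threshold between holding and cycling has a closed form when the uncontrolled reproduction number is at most 3. If only suppression is costly and $h_{\max}\le 5\beta/8$, holding until herd immunity is asymptotically optimal if and only if $\delta h_{\max}\le\beta^2I$.

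## 1. Introduction

A health authority with limited hospital capacity must choose between steady restrictions and repeated lockdowns. For the undiscounted SIR model with a linear suppression cost, the answer is known. Miclo, Spiro and Weibull [11] proved that it is optimal to let prevalence reach capacity and keep it there until herd immunity. They call this *filling the box*. Bounded controls and infinite horizons are treated in [2, 6].

Moosavi Ramezanzadeh [12] considers a discounted SEIR model and derives the feedback $h=\beta-\gamma/s$ that maintains prevalence at capacity. That paper does not decide when an optimal policy uses such a boundary-maintenance arc. Latency makes the question delicate, because it raises the order of the constraint to two. Bonnard et al. [3] obtained small-time results for constraints of this order, and capacity-limited SEIR problems have been studied numerically [4, 10].

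The closest analytical work is Sheffield's [13]. He showed that oscillation is cheaper than constancy in a linearized SEIR model, and found the optimal oscillations between a prescribed floor and ceiling. In that model the susceptible fraction is constant, so unused capacity costs nothing. In the full model it postpones immunity. We settle the competition between these two effects when capacity is small.

First, we solve the problem with the susceptible fraction frozen. No periodic policy improves on a one-parameter family of lockdown cycles (Theorem 2.3). The threshold at which these cycles beat holding has a closed form if $\beta s\le3\gamma$ (Proposition 2.5). At large reproduction numbers the formula can fail, and small perturbations of the boundary arc then give the wrong threshold.

Second, we describe the global minimizers of the nonlinear problem for small $I$ and fixed $\delta/I$ (Theorem 3.2). On compact ranges of $s$ inside the holding and cycling regimes, the structure is exact at positive capacity. In the cycling regime the number of lockdowns is of order $1/I$.

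Third, for a pure suppression cost and $h_{\max}\le5\beta/8$, we reduce the asymptotic optimality of filling the box to the inequality $\delta h_{\max}\le\beta^2I$ (Corollary 4.1).

Our model differs from [12] in two ways. We add the prevalence-independent suppression cost of [11], and we have no vaccination control. A vaccine that ends all costs after an exponentially distributed delay is covered by adding its arrival rate to $\delta$, as in [1].

The growth-rate variable and its quadratic identity come from [13]. The separation of time scales follows averaging theory [7], and the loop comparisons are in the spirit of Mather's theory [8]. Loops are split as in rainflow counting [9].

**Plan of Paper:** Section 2 studies the dynamics and the frozen problem. Section 3 states and proves the main theorem. Section 4 derives the explicit policy rule, and Section 5 concludes.

**Notation:** We write $I=I_{\max}$ and $M=h_{\max}$. Positive constants $C$ do not depend on $I$, and $o(1)$ refers to $I\to0$. A *lockdown* is an interval with $h=M$, and a *release* is one with $h=0$. Controls are identified up to null sets.

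## 2. Analysis of the Controlled System

### 2.1 Model and coordinates

Let $\sigma>0$, $\beta>\gamma>0$ and $0<M<\beta$. The dynamics are

$$\dot s=-(\beta-h)si,\qquad \dot e=(\beta-h)si-\sigma e,\qquad \dot i=\sigma e-\gamma i. \tag{1}$$

A measurable control $h:[0,\infty)\to[0,M]$ is *feasible* if $i\le I$ at all times. Put

$$k=\sigma+\gamma,\quad \varepsilon=\gamma I,\quad j=\frac iI=e^{-y},\quad \rho=\frac{\dot i}{i},\quad x=s+e+i-\frac{kI}\sigma,\quad h_b(s)=\beta-\frac\gamma s.$$

With $w=\sigma s(h_b(s)-h)$, system (1) becomes

$$\dot y=-\rho,\qquad \dot\rho=w-k\rho-\rho^2,\qquad \dot x=-\varepsilon j,\qquad s=x-\frac I\sigma\big(j(k+\rho)-k\big). \tag{2}$$

In particular $\frac d{dt}[j(k+\rho)]=jw$. Feasibility means $y\ge0$ and $-b\le w\le a$, where

$$a=\sigma sh_b(s),\qquad b=\sigma s(M-h_b(s)).$$

Let $s_-=\gamma/\beta$ and $s_+=\min\{1,\gamma/(\beta-M)\}$. For $s_-<s<s_+$ we have $a>0$ and $0<b<\sigma\gamma\le k^2/4$. Define

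$$P(\rho)=a-k\rho-\rho^2,\qquad Q(\rho)=b+k\rho+\rho^2,$$

$$Y(\rho)=\int_0^\rho\frac{r\,dr}{Q(r)},\qquad Z(\rho)=\int_0^\rho\frac{r\,dr}{P(r)}.$$

Let $r_+>0$ and $-r_-<0$ be the larger roots of $P$ and $Q$. Then $r_-<\min\{\sigma,\gamma\}\le k/2$. We also set

$$\lambda_\infty=r_+r_-,\qquad E(\rho)=(r_+-\rho)(\rho+r_-).$$

**Assumption 2.1.** The initial values $s_0\in(s_-,s_+)$, $\rho_0\ge-\gamma$ and $y_0$ do not depend on $I$. They satisfy $y_0>Y(\max\{\rho_0,0\})$, with $Y$ evaluated for $s=s_0$.

The last condition says that an immediate lockdown keeps the linearized epidemic strictly below capacity.

Above $r_+$ we have $\dot\rho\le P\le-k(\rho-r_+)$. On $[-\gamma,-r_-]$ we have $\dot\rho\ge-Q\ge(\sigma-r_-)|\rho+r_-|$. Hence every feasible trajectory satisfies, as long as $s>s_-$,

$$|\rho|\le C,\qquad |\dot s|\le C\varepsilon j,\qquad |s-x|\le C\varepsilon,\qquad E\ge-C(\varepsilon+e^{-t/C}). \tag{3}$$

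### 2.2 The frozen system

Fix $a>0$ and $0<b<k^2/4$. A *path* solves the first two equations in (2) with $y\ge0$ and $w\in[-b,a]$. It is *strict* if $w$ stays in a compact subset of $(-b,a)$. By (2), a strict path of bounded duration, frozen at $s^*$, is followed exactly by a feasible control when $x$ starts near $s^*$ and $I$ is small.

A *loop* is a periodic path taken over one period. On a loop $\rho$ vanishes somewhere and $-Q\le\dot\rho\le P$, so $-r_-<\rho<r_+$. Holding at capacity means resting at $O=(y,\rho)=(0,0)$. Along a loop,

$$\frac d{dt}(y-Y(\rho))=-\frac{\rho(w+b)}Q,\qquad \frac d{dt}(y+Z(\rho))=-\frac{\rho(a-w)}P. \tag{4}$$

For $A>0$, define $p\in(0,r_+)$ and $q\in(0,r_-)$ by $(Y+Z)(p)=(Y+Z)(-q)=A$. The *cycle of depth $A$* leaves $O$ in lockdown until $\rho=-q$, is released until $\rho=p$, and returns to $O$ in lockdown. Its lockdowns lie on $y=Y(\rho)$, and its release lies on $y+Z(\rho)=A$.

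Let $\omega=1/P+1/Q=(a+b)/(PQ)$. The integrals of $1$, $\rho^2$ and $j$ over the cycle are

$$T=\int_{-q}^p\omega\,d\rho,\qquad N=\int_{-q}^p\rho^2\omega\,d\rho,\qquad J=\frac{a+b}{ab}\Big[(k+\rho)e^{-Y(\rho)}\Big]_{-q}^{p}.$$

The last formula follows from $\frac d{dt}[j(k+\rho)]=jw$. All three are analytic in $A$. Write $P_\pm,Q_\pm,j_\pm$ for the values of $P,Q,e^{-Y}$ at $p$ and $-q$. Differentiation in $A$ gives

$$T'=\frac1p+\frac1q,\qquad N'=p+q,\qquad J'=\frac{P_+j_+}{ap}+\frac{P_-j_-}{aq}>0. \tag{5}$$

For $\lambda\ge\lambda_\infty$ define

$$m(\lambda)=\inf_{A>0}\frac{\lambda T-N}J,\qquad \lambda_*=\sup_{A>0}\frac N{T-J}. \tag{6}$$

**Lemma 2.2.** The function $m$ is continuous in $(a,b,\lambda)$ and nondecreasing in $\lambda$, and $0<m(\lambda)\le\lambda$. We have $\lambda_\infty\le\lambda_*\le a$, and $m(\lambda)=\lambda$ exactly when $\lambda\ge\lambda_*$. If $\lambda_\infty<\lambda<\lambda_*$, the infimum is attained on a finite nonempty set of *optimal depths*.

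*Proof.* Since $\oint\rho\,dt=0$,
$$\lambda T-N=(\lambda-\lambda_\infty)T+\int_{-q}^pE\omega\,d\rho.$$
As $A\to0$, the quotient defining $m$ tends to $\lambda$. As $A\to\infty$, we have $T\to\infty$, while $J$ and $\int E\omega$ have finite positive limits. These limits are locally uniform in the parameters. This gives the bounds on $m$, its lower semicontinuity, and $\lambda_*\ge\lambda_\infty$. As an infimum of continuous increasing functions, $m$ is also upper semicontinuous and nondecreasing.

Next, $aT-N=\oint(a-w)\ge\oint(a-w)j=aJ$, so $\lambda_*\le a$. The criterion for $m=\lambda$ restates (6). If $\lambda_\infty<\lambda<\lambda_*$, both limits of the analytic quotient exceed its infimum. ∎

**Theorem 2.3 (Cycles minimize among all loops).** Let $\lambda\ge\lambda_\infty$, $\mu=m(\lambda)$ and $L=\lambda-\lambda_\infty+E(\rho)-\mu j$.

**(a)** Every loop satisfies $\oint L=\oint(\lambda-\rho^2-\mu j)\ge0$. Given $\alpha\in(0,1)$, the inequality $\oint(\lambda-\alpha^2\rho^2-\mu j)\ge0$ holds for all loops with control bounds sufficiently close to $(a,b)$.

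**(b)** Let $\lambda_\infty<\lambda<\lambda_*$, and let $\mathcal M$ be the union of the cycles of optimal depth in the $(y,\rho)$-plane. Uniformly bounded loops of duration at least 1 with $\oint L\to0$ approach $\mathcal M$ uniformly.

*Proof.* **Step 1: loops with two monotone legs.** Call a loop *unimodal* if $y$ has one nondecreasing and one nonincreasing leg. Subtracting $\min y$ lowers $\oint L$, so suppose that $y$ has range $[0,A]$. By (4), $y-Y$ and $y+Z$ are monotone on each leg and agree with $y$ at its ends. Therefore $Y(\rho)\le y$ and $Z(\rho)\le A-y$.

At each level and in each direction, the cycle of depth $A$ has the largest speed allowed by these two inequalities. On $\{\rho\ne0\}$,
$$(\lambda-\rho^2-\mu j)\,dt=\Big(\frac{\lambda-\mu e^{-y}}{|\rho|}-|\rho|\Big)|dy|,$$
which is strictly decreasing in $|\rho|$ because $\mu\le\lambda$. The set $\{\rho=0\}$ contributes a nonnegative amount and covers a null set of levels. Thus $\oint L\ge\lambda T-N-\mu J\ge0$. If $\mu<\lambda$, equality forces the original loop to be a cycle of optimal depth.

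**Step 2: approximation.** The slowed loop $y(\alpha t)$ has control $\alpha^2w+\alpha(1-\alpha)k\rho$. Since $-2b<k\rho<a$, this lies in $[-(2\alpha-\alpha^2)b,\alpha a]$, so the slowed loop is strict. Its Fejér means are nonnegative and converge in $C^1$. Their controls differ from the Fejér means of its control by a uniformly vanishing error. Every loop is therefore approximated by loops that are constant or have finitely many strictly monotone legs.

**Step 3: splitting.** If such a loop has at least four legs, choose one of least height. Its two neighbours cross its whole range in the same direction. One has zero speed at one end of that range, and the other has zero speed at the other end. Their speeds therefore agree at some level. Cutting there gives a unimodal loop and a loop with two fewer legs.

By induction the loop splits into unimodal loops, so $\oint L\ge0$. A loop for nearby bounds becomes a loop for $(a,b)$ when slowed by $\alpha$. This completes (a).

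**Step 4: rigidity.** Here $\mu<\lambda$. Fix $\eta>0$ and a bound on $y$. We claim that a unimodal loop of duration $\tau$, with a point at distance at least $\eta$ from $\mathcal M$, satisfies $\oint L\ge\min\{1,\tau\}/C$.

For small $\tau$ this holds because $\rho=O(\tau)$. For large $\tau$ it holds because $\oint\rho^2dt=\oint|\rho||dy|$ is bounded. For $\tau$ in a compact interval it follows from the Arzelà–Ascoli theorem and the equality case of Step 1.

A loop of duration at least 1 that reaches distance $2\eta$ from $\mathcal M$ spends a time bounded below at distance at least $\eta$. After approximating and splitting it, the claim bounds $\oint L$ away from zero. ∎

**Lemma 2.4 (Connections).** Fix $R>0$ and a compact range of $s$ in $(s_-,s_+)$. For a sufficiently small $\chi>0$, call a state *calm* if $y\le R$ and $|\rho|\le\chi\sqrt y$.

**(a)** A calm state $(y_1,\rho_1)$ can be joined to $O$, and $O$ to it, by uniformly strict paths of duration $\sqrt{y_1}/\chi$ on which $y+\rho^2\le Cy_1$.

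**(b)** If $y(t)\le R$ on a path or a feasible trajectory, there is a calm time within $2\sqrt{y(t)}/\chi$ of $t$, provided the trajectory extends that far on both sides. Between the two times, $y\le y(t)$.

*Proof.* For $y_1>0$ take $y=y_1(1-u)^2(1+(2+\vartheta)u)$, where $u=\chi t/\sqrt{y_1}\in[0,1]$. Choose $\vartheta\in[-1,1]$ to match $\rho_1$. Then $w\to0$ uniformly as $\chi\to0$. Reversing time gives the other connection.

For (b), move from $t$ in the direction in which $y$ decreases. Until a calm time is met, $|d\sqrt y/dt|>\chi/2$. An interior zero of $y$ is calm. ∎

### 2.3 The threshold in closed form

**Proposition 2.5.** As $A\to0$, the quotient $N/(T-J)$ tends to $\lambda_0=2ab/(a+2b)$. If $a\le k^2/2$, then $\lambda_*=\lambda_0$. This applies whenever $\beta s\le3\gamma$.

*Proof.* By (5), $a(T'-J')=p+q+F$, where
$$F=\frac{P_+(1-j_+)}p+\frac{P_-(1-j_-)}q.$$
The limit follows from $Y\sim\rho^2/(2b)$. For the second claim it suffices to show

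$$F\ge\frac a{2b}(p+q). \tag{7}$$

**Case 1: $p\le q$.** Put $B=b+\frac23k\rho+\rho^2$, which is positive for $\rho>-r_-$. Then
$$\frac d{d\rho}\Big[e^Y\Big(1-\frac{\rho^2}{2B}\Big)\Big]=\frac{e^Y\rho^3}{2B^2Q}\Big(Q+\frac29k^2+\frac13k\rho\Big)$$
has the sign of $\rho$. Hence $1-e^{-Y}\ge\rho^2/(2B)$. With $d=k(b+\frac23a)/(a+b)$, this gives
$$\frac{2bF-a(p+q)}{a+b}\ge\frac{q^2(d-q)}{B(-q)}-\frac{p^2(d+p)}{B(p)}.$$
The last fraction increases with $p$. At $p=q$ the right side has the sign of $\frac23kd-b-q^2$. This is positive, because $q^2<b$ and
$$(a+b)(kd-3b)\ge b(k^2-3b-a/3)\ge0.$$

**Case 2: $p>q$.** We have $(PQ)(\rho)-(PQ)(-\rho)=2k\rho(a-b-2\rho^2)$. So $(Y+Z)(\rho)-(Y+Z)(-\rho)$ can be negative only on an initial interval of positive $\rho$. It follows that $a>b$ and that $p>q$ at all smaller depths. Set
$$\Pi=pq,\qquad \zeta=\frac1q-\frac1p>0,\qquad \zeta_0=\frac{k(a-b)}{ab},\qquad u=1-e^{-aA/(a+b)}.$$

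*A bound on $\Pi$.* From $(a+b)p'=P_+Q_+/p$ and $(a+b)q'=P_-Q_-/q$ we obtain
$$(a+b)\zeta'=ab(\zeta_0-\zeta)(p^{-2}+q^{-2})-\zeta\Big(\frac{ab}\Pi+\Pi+a-b-k^2\Big)-4k.$$
The large bracket is positive, since $ab/\Pi>(k+p)(k-q)$. The expansion
$$Y+Z=\frac{a+b}{ab}\Big(\frac{\rho^2}2-\frac{\zeta_0\rho^3}3+O(\rho^4)\Big)$$
gives $\zeta(0+)=\frac23\zeta_0$. Therefore $\zeta<\zeta_0$. Using $2k^2\ge3a+2b$, we find
$$\begin{aligned}(a+b)\Pi'&=2ab+\Pi\big[ab\zeta(\zeta-\zeta_0)+2(a-b-k^2)-2k(p-q)-p^2-q^2\big]\\&\le2ab-(a+4b)\Pi.\end{aligned}$$
The function $\hat\Pi=2abu/(a+2bu)$ vanishes at $A=0$ and satisfies
$$(a+b)\hat\Pi'=2ab-(a+4b)\hat\Pi+(1+2b/a)\hat\Pi^2.$$
Thus $\Pi\le\hat\Pi$, which is equivalent to $(a-\Pi)u\ge a\Pi/(2b)$.

*A bound on the mean of $j_\pm$.* Let $\bar j$ be the mean of $j_+$ and $j_-$ with weights $\alpha_+=P_+/p$ and $\alpha_-=P_-/q$. Then
$$F=(p+q)\frac{a-\Pi}\Pi(1-\bar j),$$
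so (7) follows once we prove $\bar j\le1-u$.

Since $(a+b)j_\pm'=-P_\pm j_\pm$ and $P_+<P_-$, we have $j_+\ge j_-$. Also $(a+b)(\log\alpha_\pm)'$ is the value of $-Q(1+a/\rho^2)$ at $p$ or $-q$. Now $Q_+>Q_-$, and
$$Q_+/p^2-Q_-/q^2=(1/p+1/q)(k-b\zeta)>0.$$
So the relative weight of $j_+$ decreases with $A$. With $G=(k+\rho)Pe^{-Y}$, it follows that
$$(a+b)\bar j'\le-a\bar j+\frac{G(p)-G(-q)}{\alpha_++\alpha_-}.$$
Along either branch $\rho=p$ or $\rho=-q$,
$$(a+b)(\log G)'=-(3b+k^2)-\frac b\rho\Big(k-\frac a{k+\rho}\Big)-k\rho-2\rho(k+\rho).$$
The last three terms have the sign of $-\rho$, because $k+\rho>k/2$ and $a\le k^2/2$. Hence $G(p)\le G(-q)$, and integration gives $\bar j\le1-u$.

Finally, $\beta s\le3\gamma$ implies $a\le2\sigma\gamma\le k^2/2$. ∎

**Remark 2.6.** Some restriction is necessary. Take $\sigma=\gamma=1$, $\beta s=9$ and $(\beta-M)s=1/100$. Then $r_+=2$ and $r_-=0.9$, so $\lambda_*\ge1.8$, whereas $\lambda_0<1.6$. For $\lambda$ between these values, deep cycles beat holding and shallow cycles do not.

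## 3. Dynamic Optimization

### 3.1 Problem formulations

Fix $\theta>0$ and $c_1,c_2\ge0$, and let $\delta=\theta\gamma I$. The planner's problem is

$$V_I=\min_{h\text{ feasible}}\ \delta\int_0^\infty e^{-\delta t}\ell\,dt,\qquad \ell=h+c_1jh+c_2j.$$

The last two terms are the suppression and infection costs of [12], with prevalence measured in units of capacity.

Under Assumption 2.1, a strict path leads from $(y_0,\rho_0)$ to $O$. First bring $\rho$ to zero, using $w$ close to $-b$ if $\rho_0>0$ and $w=a/2$ if $\rho_0<0$. Then apply Lemma 2.4. Continuing with $h=M$ shows that feasible controls exist for small $I$. Trajectories depend continuously on the control in the weak-* topology [12, Lemma 3.1], so the minimum is attained.

To define the limit problem, put $c=c_1h_b+c_2$ and

$$\overline W(s)=h_b-\frac{\lambda_\infty}{\sigma s}=\frac{Mr_+}{r_++r_-},\qquad W_*(s)=h_b-\frac{\lambda_*}{\sigma s}\le\overline W(s),$$

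$$H(s,U)=c(s)+\frac{m\big(\sigma s(h_b-U)\big)}{\sigma s},\qquad 0\le U\le\overline W(s).$$

All frozen quantities are evaluated at $s$. The function $\overline W$ increases from $\overline W(s_-)=0$. The function $H$ is continuous, positive, bounded and nonincreasing in $U$. By Proposition 2.5,

$$W_*=\frac{h_b^2}{2M-h_b}\qquad\text{if }\beta s\le3\gamma. \tag{8}$$

**Lemma 3.1 (The obstacle problem).** There is a largest nondecreasing Lipschitz function $W$ on $[s_-,s_+)$ with
$$0\le W\le\overline W,\qquad W'\le\theta H(s,W)\quad\text{a.e.}$$
Where $W<\overline W$, it is $C^1$ and $W'=\theta H(s,W)$.

*Proof.* The class contains $0$, is equi-Lipschitz, and is closed under maxima and uniform limits. It therefore has a largest element. From a point with $W<\overline W$, solve the differential equation on a short interval to the right and continue by a constant. The resulting function is in the class, so it is at most $W$. The reverse inequality holds on the short interval because $H$ is nonincreasing in $U$. ∎

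Write $\lambda(s)=\sigma s(h_b-W)$, so that $W<W_*$ means $\lambda>\lambda_*$. Let $z$ be the largest point of $[s_-,s_0]$ at which $W=\overline W$.

**Theorem 3.2 (Structure of global optima).** Under Assumption 2.1, with $\theta,c_1,c_2$ fixed, $V_I\to W(s_0)$ as $I\to0$.

Let $\mathcal S\subset(z,s_0)$ be a compact interval of positive length. For sufficiently small $I$, the susceptible fraction of every optimal trajectory crosses $\mathcal S$, in a time of order $1/I$. During this crossing:

**(i) Hold.** If $W<W_*$ on $\mathcal S$, then $i=I$ and $h=\beta-\gamma/s$ exactly.

**(ii) Cycle.** If $W>W_*$ on $\mathcal S$, the control alternates between lockdowns and releases. Their lengths lie between two positive constants independent of $I$. Each lockdown contains exactly one instant with $i=I$, and $i<I$ at all other times. As $I\to0$ and $s\to s^*\in\mathcal S$, every limit of $(y,\rho)$ between consecutive contacts is a cycle of optimal depth for $\lambda(s^*)$.

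At $z$ itself we have:

**(iii) Suppress.** Suppose that $W=\overline W$ and $\overline W'<\theta H(s,\overline W)$ on an interval $(z_1,z)$. Then optimal trajectories satisfy $\liminf_{I\to0}s(\tau/I)\ge z$ for every $\tau>0$. In particular, if $z=s_0$, the mean of $i/I$ over $[0,\tau/I]$ tends to zero.

In (ii), a lockdown or release that overlaps an end of the crossing is counted whole. The proof occupies the rest of this section.

### 3.2 Variational convergence

Fix an optimal trajectory and let $v(t)=\delta\int_t^\infty e^{-\delta(t'-t)}\ell\,dt'$. On an interval starting at $t_1$, write $D=e^{-\delta(t-t_1)}$. Optimality gives a **replacement principle**: the piece on $[t_1,t_2]$ minimizes
$$\int D\,(\ell-v(t_2))\,dt$$
among feasible pieces of any duration with the same end states. The end values of $x$ agree exactly when the integrals of $j$ agree.

From (2) we have the exact identity

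$$\ell=h_b(s)+c(s)j+\frac{\dot\Gamma-\rho^2}{\sigma s},\qquad \Gamma(y,\rho)=ky-\rho-c_1\big(j(k+\rho)-k\big). \tag{9}$$

Substitute $-\rho^2=E-\lambda_\infty+(r_+-r_-)\dot y$, and put $\kappa=(k+r_+-r_-)/(\sigma s)>0$. While $s>s_-$, integration by parts gives

$$\int_{t_1}^{t_2}D\ell\ \ge\ \int_{t_1}^{t_2}D\Big(\overline W+\frac E{\sigma s}+cj\Big)+\big[D\kappa y\big]_{t_1}^{t_2}-C. \tag{10}$$

Here we dropped $\delta\int D\kappa y\ge0$ and used (3), $jy\le1$ and $\varepsilon\int D\le1/\theta$. No bound on $y$ is needed.

**Proposition 3.3.** Let $\varphi\ge0$ be continuous, with compact support in $(s_-,s_+)$, and suppose $W'\le\theta(H(s,W)-\varphi)$ a.e. Uniformly over times $t_1$ with $s(t_1)$ in a compact subset of $(s_-,s_+)$,

$$v(t_1)\ge W(s(t_1))-\delta(\kappa y)(t_1)+\delta\int_{t_1}^\infty D\varphi(x)j\,dt-o(1). \tag{11}$$

If $t_1=0$ or $t_1$ is calm, for fixed $R$ and $\chi$, then $v(t_1)=W(s(t_1))+o(1)$, again uniformly.

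*Proof.* **Step 1: a local inequality.** Fix $s^*$ and $\eta>0$. Let $L$ be the function of Theorem 2.3 for $s^*$ and $\lambda(s^*)$. We claim that for small $I$,

$$\int(L+\eta)\,dt\ge-C_\eta \tag{12}$$

on every time interval during which $s$ is close enough to $s^*$.

By (3), $L+\eta\ge-Ce^{-t/C}$ wherever $y\ge R$, if $R$ is large. We may therefore discard a bounded initial period and trim the interval so that $y\le R$ at both ends. Intervals of bounded length are harmless. By Lemma 2.4, moving the ends to calm times and closing the piece through $O$ changes the integral by a bounded amount. The resulting loop has control bounds close to $(a,b)(s^*)$. Theorem 2.3(a), with $\alpha$ close to 1, proves (12).

**Step 2: lower bound.** Stop at the time $t_2\le\infty$ at which $s=s_-+\eta$, where $W\le C\eta$. Combine (10) with

$$\frac d{dt}\big(DW(x)\big)=-\delta D\big(W(x)+jW'(x)/\theta\big). \tag{13}$$

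This bounds $v(t_1)-W(s(t_1))+\delta(\kappa y)(t_1)$ from below by
$$\delta\int_{t_1}^{t_2}D\Big(\overline W(s)-W(x)+\frac E{\sigma s}+\Big(c(s)-\frac{W'(x)}\theta\Big)j\Big)-C\eta-o(1).$$
For $s$ near $s^*$, the bracket is at least $(L-\eta)/(\sigma s^*)+\varphi(x)j$, by continuity of $H$.

Divide the range of $s$ into finitely many such neighbourhoods. As $s$ is monotone, each corresponds to one time interval. Since (12) holds on all subintervals, integration by parts shows that it also holds with the decreasing weight $D$. Letting $I\to0$ and then $\eta\to0$ gives (11).

**Step 3: upper bound.** Steer to $O$ in bounded time. For each $s^*\in[s_-+\eta,s_0]$ we choose a slightly slowed cycle on which the mean of $\ell-W(x)-jW'(x)/\theta$ is at most $\eta$, whenever $x$ is near $s^*$ and $I$ is small. By (9), such a cycle exists in each of the two possible cases:

- If $W(s^*)<\overline W(s^*)$, take a depth that nearly attains $m(\lambda(s^*))$ and use $W'=\theta H$.
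- If $W(s^*)=\overline W(s^*)$, take a large depth and use $N/T\to\lambda_\infty$ and $J/T\to0$.

Finitely many cycles suffice, by compactness. Run them in succession until $x\le s_-+\eta$, and then use the constant control $h_b(s_-+2\eta)$. From that moment prevalence decreases exponentially, so the remaining normalized cost is at most $C\eta+o(1)$. Now (13) gives $v(t_1)\le W(s(t_1))+C\eta+o(1)$. ∎

This proves $V_I\to W(s_0)$. It also gives $\int_0^\infty e^{-\delta t}\varphi(x)|\dot x|\,dt\to0$. Under the hypothesis of (iii), we may take a nonzero $\varphi$ supported in any subinterval of $(z_1,z)$. That subinterval cannot be crossed by time $\tau/I$, which proves (iii).

### 3.3 Limits of optimal trajectories

**Lemma 3.4 (Bounded depth).** For $z<z'<s_0$ and small $I$, we have $y\le C$ as long as $s\ge z'$.

*Proof.* Choose $g>0$ with $\overline W-W\ge2g$ on $[(z+z')/2,s_0]$. Fix a large $R\ge y_0$. Let $t_1$ be zero or calm, with $s(t_1)\ge z'$. Let $t'$ be the first time by which the trajectory has spent time $K$ in $\{y\le R\}$ since $t_1$. Here $K$ is a large constant depending on $R$. Up to $\min\{t',t_1+1/\varepsilon\}$, the value of $s$ falls by at most $e^{-R}+o(1)$.

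Suppose that $t'>t_2:=t_1+1/\varepsilon$. Apply (10) on $[t_1,t_2]$ and (11) at $t_2$. The terms containing $y(t_2)$ cancel, and
$$v(t_1)\ge(1-e^{-\theta})\overline W(s(t_2))+e^{-\theta}W(s(t_2))-o(1).$$
The right side is at least $W(s(t_1))+2g(1-e^{-\theta})-\operatorname{Lip}(W)e^{-R}-o(1)$. For large $R$ this contradicts Proposition 3.3.

Thus $t'\le t_1+1/\varepsilon$. Now let $t_2$ be a calm time near $t'$. Our choice of $K$ ensures that $t_2\ge t_1+1$ and that $\int_{t_1}^{t_2}j$ exceeds the duration of the two connections through $O$. Replace the piece by these connections, with a hold at $O$ that matches $\int j$.

By (10), the optimal piece has $\int D(\ell-v(t_2))\ge ge^{-2\theta}(t_2-t_1)-C_R$. For the replacement this integral is at most
$$C\int_{t_1}^{t_2}j+C_R\le Ce^{-R}(t_2-t_1)+C_R,$$
where $C$ does not depend on $R$. Hence $t_2-t_1\le C_R$ if $R$ is large. Repeat from $t_2$ and use $|\dot y|\le C$. ∎

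Since $\dot x=-\varepsilon e^{-y}$, the assertion about the crossing time follows.

Now take $I_n\to0$, optimal trajectories, and times at which $s\to s^*\in(z,s_0)$. Shift these times to zero. A subsequence of the functions $y_n$ converges in $C^1_{\rm loc}(\mathbb R)$ to a bounded path $\bar y$, frozen at $s^*$. Put $\lambda=\lambda(s^*)>\lambda_\infty$ and $\mu=m(\lambda)$.

**Proposition 3.5.** If $\lambda>\lambda_*$, then $\bar y\equiv0$. If $\lambda<\lambda_*$, then $\bar y$ is a concatenation of cycles of optimal depth, without pauses.

*Proof.* **Step 1: comparison.** Take $R$ above the bound of Lemma 3.4, and fix $t_1<t_2$ far apart. Move these times to calm times of $y_n$. Along a subsequence they converge to calm times $\bar t_1,\bar t_2$ of $\bar y$. We claim that

$$\int_{\bar t_1}^{\bar t_2}L\le C\Big(\sqrt{\bar y(t_1)}+\sqrt{\bar y(t_2)}+\frac1{t_2-t_1}\Big). \tag{14}$$

Replace the optimal piece by two connections and a middle part from $O$ to $O$. In the limit, the middle part must supply an amount $\mathcal J$ of $\int j$ comparable to $t_2-t_1$.

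If $\lambda>\lambda_*$, use a hold, on which $L=0$. Otherwise let $A_*$ be an optimal depth and $K=\lfloor\mathcal J/J(A_*)\rfloor$. Since $J'>0$, there is $A=A_*+O(1/K)$ with $KJ(A)=\mathcal J-1/K$. The function $\lambda T-N-\mu J$ attains its minimum $0$ at $A_*$, so $K$ cycles of depth $A$ contribute $O(1/K)$ to $\int L$. Slow them arbitrarily little to make them strict, and match $\int j$ exactly by a short hold.

By (9), the limit of $\sigma s^*\int D(\ell-v)$ differs from $\int L$ only by terms determined by the end states and by $\int j$. The replacement principle therefore gives (14).

**Step 2: recurrence.** Suppose $\bar y\ge\eta>0$ on a half-line. Then $\bar y-\eta$ is a path there. Closing its pieces through $O$ shows that their integrals of $L$ are bounded below. But
$$L(\bar y)=L(\bar y-\eta)+\mu(e^\eta-1)e^{-\bar y}.$$
So $\int L(\bar y)$ grows linearly, contrary to (14).

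We can thus let $t_1\to-\infty$ and $t_2\to\infty$ with $\bar y(t_1),\bar y(t_2)\to0$. Closing the pieces in (14) produces bounded loops with $\oint L\to0$ that contain any given compact piece of $\bar y$.

**Step 3: identification.** If $\lambda>\lambda_*$, Theorem 2.3(a) at $\lambda_*$ gives $\oint L\ge(\lambda-\lambda_*)\oint(1-j)$. Hence $\bar y\equiv0$.

If $\lambda<\lambda_*$, Theorem 2.3(b) places the path in $\mathcal M$. This set consists of one lockdown curve and finitely many release arcs. The equation $\dot y=-\rho$ fixes the direction and speed on each. So the path runs through optimal cycles, possibly pausing where $\rho=0$. Deleting a pause would lower $\oint L$ by at least $\lambda-\mu$ times its length, and would produce a loop with $\oint L<0$. ∎

By compactness of $\mathcal S$, it now suffices to prove (i) and (ii) on bounded time windows, along a subsequence of each such sequence.

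### 3.4 Boundary-maintenance arcs

*Proof of Theorem 3.2(i).* Here $\lambda>\lambda_*$, and $(y_n,\rho_n)\to O$ locally uniformly. We omit $n$ and show that $y=0$ on $[-1,1]$.

**Step 1: an expansion with no error on the boundary arc.** By (2) and (9), $\ell=F_0+F_1\dot\rho$, with $F_0,F_1$ smooth in $(x,y,\rho,I)$. Put
$$S_0=\frac{\Gamma(y,0)}{\sigma x}+\int_0^\rho F_1\,d\rho'.$$
The expression $\ell-h_b(x)-c(x)j+\rho^2/(\sigma x)-(\dot S_0-\delta S_0)$ does not contain $\dot\rho$. It vanishes when $I=0$, and it vanishes at $O$. It therefore equals $\varepsilon f(x,I)\rho+O(\varepsilon(y+\rho^2))$ for a smooth $f$. With $S=S_0-\varepsilon fy$,
$$\ell=h_b(x)+c(x)j-\frac{\rho^2}{\sigma x}+\dot S-\delta S+O\big(\varepsilon(y+\rho^2)\big).$$

**Step 2: comparison with holding.** Let $t_1,t_2\in[-3,3]$ be calm, with $t_2-t_1\ge1$. Let $U$ solve $U'=\theta(h_b+c-U)$ with $U(x(t_2))=v(t_2)+\delta S(t_2)$. By Proposition 3.3, $U=W(s^*)+o(1)$ on the relevant range. Step 1 gives
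$$D\ell=\frac d{dt}\Big[D\Big(S-\frac U\delta\Big)\Big]+D\Big[(h_b-U)(1-j)-\frac{\rho^2}{\sigma x}+O\big(\varepsilon(y+\rho^2)\big)\Big].$$
At the final state, the first bracket cancels the continuation cost $Dv(t_2)/\delta$, whatever the arrival time. So the optimal piece minimizes the integral of the second term among nearby pieces with the same end states.

Compare it with two connections and a hold. Writing $\Delta=y(t_1)^{3/2}+y(t_2)^{3/2}$, we obtain
$$\int_{t_1}^{t_2}\big(\lambda(1-j)-\rho^2\big)\le o(1)\int_{t_1}^{t_2}(y+\rho^2)+C\Delta.$$
Fix $\lambda'\in(\lambda_*,\lambda)$. Closing the piece through $O$ and applying Theorem 2.3(a) at $\lambda_*$ gives $\int\rho^2\le\lambda'\int(1-j)+C\Delta$. Together these inequalities imply $\int_{t_1}^{t_2}y\le C\Delta$.

**Step 3: exact vanishing.** By Lemma 2.4(b), the last inequality holds for $t_1=-r$ and $t_2=r$ with $1\le r\le2$, whether or not these times are calm. Thus $\phi(r)=\int_{-r}^ry$ satisfies $\phi\le C(\phi')^{3/2}$. If $\phi(1)>0$, then $(\phi^{1/3})'\ge1/C$ on $[1,2]$. This contradicts $\phi(2)\to0$. Hence $y=0$ on $[-1,1]$, and there $w=0$ and $h=h_b(s)$. ∎

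### 3.5 Optimality conditions on the cycles

We use the following form of the minimum principle [5]. Consider a smooth problem with fixed end states, free final time and the state constraint $y\ge0$, inactive at both ends. A minimizer has a cost multiplier $\psi_0\ge0$, a costate of bounded variation, and a nonnegative measure $\nu$ supported on $\{y=0\}$, not all zero. The costate solves the adjoint equation with $d\nu$ added to its $y$-component. The control minimizes the Hamiltonian $\mathcal H$, and $\mathcal H(t)=-\int_t^{t_2}\partial_t\mathcal H$ almost everywhere.

*Proof of Theorem 3.2(ii).* Here $\mu<\lambda$. Choose a window $[t_1,t_2]$ containing several complete cycles of $\bar y$ on each side of zero, with its ends at maxima of $\bar y$. These ends are calm for large $n$.

**Step 1: limiting multipliers.** Use the state $(\xi,y,\rho)$, where $\dot\xi=j$ and $x=x(t_1)-\varepsilon\xi$. From the running cost $\sigma s^*D(\ell-v(t_2))$, subtract the time derivative of $\Gamma+\sigma s^*c(s^*)\xi$. This does not change the minimizers. By (9), the new running cost converges with its derivatives to $\lambda-\rho^2$.

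Normalize the multipliers so that $\psi_0$, the norm of the initial costate and the mass of $\nu$ sum to one. The data are affine in the control, so weak-* compactness and Helly's theorem give a nontrivial limit along $\bar y$. Write its costate as $(-\mu',\psi,\pi)$. Then $\mu'$ is constant, and

$$\psi_0(\lambda-\rho^2)-\mu'j-\psi\rho+\pi(w-k\rho-\rho^2)=0, \tag{15}$$

$$d\psi=-\mu'j\,dt+d\nu,\qquad \dot\pi=2\psi_0\rho+\psi+(k+2\rho)\pi. \tag{16}$$

Moreover $\pi\ge0$ in lockdown and $\pi\le0$ in release. The switching functions $\partial_h\mathcal H$ converge uniformly to $-\sigma s^*\pi$. Their time derivatives converge uniformly away from the contacts of $\bar y$.

**Step 2: normality.** At both ends of a complete release, $\pi=0$, so (15) determines $\psi$. By (16), the change in $\psi$ over the release is $-\mu'[j(k+\rho)]_{-q}^p/a$. Equating the two expressions and using (5) gives
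$$\psi_0(\lambda T'-N')=\mu'J'.$$
The depth is optimal, so $\lambda T'-N'=\mu J'$. Therefore $\mu'=\psi_0\mu$.

If $\psi_0=0$, then $\psi=\pi=0$ at every switch. Each component of $\{\bar y>0\}$ in the window contains a switch, so all multipliers would vanish. We may thus rescale to $\psi_0=1$ and $\mu'=\mu$.

**Step 3: switches.** At a zero of $\pi$, equations (15) and (16) give
$$\rho\dot\pi=\lambda-\mu j+\rho^2>0.$$
Every zero therefore has $\rho\ne0$ and is simple. So the zeros are exactly the switches of $\bar y$, and they lie away from the contacts. For large $n$ the true switching function has one zero near each of them and no others. Hence the optimal control is bang-bang, and its switching times converge to those of $\bar y$.

**Step 4: contacts.** Let $\psi^+(A)$ and $\psi^-(A)$ be the values of $\psi$ at the start and end of a cycle of depth $A$ in the window. By (16), $\psi^+(A)-\psi^-(A)=\mu J(A)$.

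At a contact, (15) fixes $\pi=(\lambda-\mu)/b$. Solve (16) from the contact along the lockdown curve. Raising the initial value of $\psi$ strictly raises $\pi$ at later times and lowers it at earlier times. The first zero of $\pi$ on either side is the switch, which lies farther away for a deeper cycle. So $\psi^+$ and $\psi^-$ depend only on the depth, with $\psi^+$ increasing and $\psi^-$ decreasing. Between cycles of depths $A_1$ and $A_2$, the atom of $\nu$ is therefore
$$\psi^+(A_2)-\psi^-(A_1)\ge\mu J(\min\{A_1,A_2\})>0.$$

For large $n$, the true measure has positive mass near this contact, so $y_n$ vanishes there. It does so only once, because $\ddot y_n>0$ nearby. Away from the contacts $y_n>0$. The remaining assertions follow from Proposition 3.5. ∎

## 4. An Explicit Threshold and Policy Implications

Let $c_1=c_2=0$. Consider the policy that moves to capacity, holds until $s=s_-$ and then releases. Its cost converges to $W_{\rm box}(s_0)$, where
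$$W_{\rm box}'=\theta(h_b-W_{\rm box}),\qquad W_{\rm box}(s_-)=0.$$

**Corollary 4.1.** Suppose that Assumption 2.1 holds, $c_1=c_2=0$ and $M\le5\beta/8$. Let $I\to0$ with $\delta/I$ fixed.

**(a)** If $\delta M\le\beta^2I$, then $V_I\to W_{\rm box}(s_0)$. On each compact range of $s$ in $(s_-,s_0)$, every optimal policy holds exactly at capacity for small $I$.

**(b)** If $\delta M>\beta^2I$, then $\lim V_I<W_{\rm box}(s_0)$. If in addition $\delta M/(\beta^2I)$ is close enough to 1, every optimal policy has, for small $I$, a holding period and later a cycling period with order $1/I$ lockdowns.

*Proof.* For $s<s_+$ we have $\beta s<8\gamma/3$, so (8) applies. Put $\theta_c=\beta^2/(\gamma M)$ and $u=h_b/M\in(0,1)$. Then
$$\frac{W_*'}{h_b-W_*}=\theta_c\,\frac{(1-Mu/\beta)^2(1-u/4)}{(1-u/2)(1-u)}.$$
This ratio tends to $\theta_c$ at $s_-$. It exceeds $\theta_c$ elsewhere, because
$$(1-\tfrac58u)^2(1-\tfrac14u)-(1-\tfrac12u)(1-u)=\tfrac{13}{64}u^2-\tfrac{25}{256}u^3>0.$$
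Also $W\le W_{\rm box}$ for every $\theta$, since $H(s,U)\le h_b-U$.

If $\theta\le\theta_c$, comparison gives $W_{\rm box}<W_*$ on $(s_-,s_+)$. Then $W_{\rm box}$ belongs to the class in Lemma 3.1. Hence $W=W_{\rm box}$ and $z=s_-$, and Theorem 3.2(i) proves (a).

Let $\theta>\theta_c$. At $s_-$, the function $W_{\rm box}$ vanishes to second order and $\overline W$ has positive slope. So on some interval $(s_-,s_1)$ we have $W<\overline W$ and $W_*'<\theta(h_b-W_*)$. On this interval, $(W-W_*)'>0$ wherever $W\le W_*$. Both functions vanish at $s_-$, so $W>W_*$ throughout it.

Now $(W_{\rm box}-W)'\ge-\theta(W_{\rm box}-W)$ almost everywhere, with strict inequality on $(s_-,s_1)$. Thus $W(s_0)<W_{\rm box}(s_0)$.

For $\theta$ close to $\theta_c$, continuity preserves $W_{\rm box}<W_*$ on $[s_-,s_0]$ outside a fixed small neighbourhood of $s_-$. Inside it, $W_{\rm box}<\overline W$ except at $s_-$. So $z=s_-$, and both (i) and (ii) of Theorem 3.2 apply. ∎

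For example, take $\beta=0.25$, $\gamma=0.1$ and $M=0.15$ per day, so that $s_+=1$. With an expected vaccine delay of one year and no other discounting, the critical capacity $\delta M/\beta^2$ is about $0.66\%$ of the population. It does not depend on the latent period. The figure is illustrative, since we have not quantified how small $I$ must be.

The third regime also occurs. If $\theta c_2>\max_{[s_-,s_0]}\overline W'$, then $W=\overline W$ on $[s_-,s_0]$, and Theorem 3.2(iii) applies with $z=s_0$. The limiting cost $Mr_+/(r_++r_-)$ is then strictly below the effort $h_b(s_0)$ that keeps the effective reproduction number at one.

## 5. Conclusion and Future Directions

For small capacity and fixed $\delta/I$, the choice between holding and cycling depends on the normalized cost that the planner still faces. Where this cost is below $W_*$, global optima follow a boundary-maintenance arc. Where it lies between $W_*$ and $\overline W$, they follow lockdown cycles whose limiting depths solve the one-dimensional problem (6). For reproduction numbers up to 3, the dividing line is $h_b^2/(2M-h_b)$.

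We have not described the transitions between regimes, the first and last phases of the policy, or the fine structure of the control during suppression. A gradual vaccination campaign with a fixed delay, as in [12], would make the limit problem depend on time. Its solution remains open.

## References

1. F. Alvarez, D. Argente and F. Lippi, *A simple planning problem for COVID-19 lockdown*, NBER Working Paper 26981 (2020).
2. F. Avram, L. Freddi and D. Goreac, *Optimal control of a SIR epidemic with ICU constraints and target objectives*, arXiv:2108.10589.
3. B. Bonnard, L. Faubourg, G. Launay and E. Trélat, *Optimal control with state constraints and the space shuttle re-entry problem*, J. Dynam. Control Systems 9 (2003).
4. S. Cacace and A. Oliviero, *Reliable optimal controls for SEIR models in epidemiology*, arXiv:2307.05415.
5. A. V. Dmitruk and N. P. Osmolovskii, *Proof of the maximum principle for a problem with state constraints by the v-change of time variable*, Discrete Contin. Dyn. Syst. B 24 (2019).
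6. L. Freddi and D. Goreac, *Infinite horizon optimal control of a SIR epidemic under an ICU constraint*, arXiv:2306.10513.
7. V. Gaitsgory, *Suboptimization of singularly perturbed control systems*, SIAM J. Control Optim. 30 (1992).
8. J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z. 207 (1991).
9. M. Matsuishi and T. Endo, *Fatigue of metals subjected to varying stress*, Japan Society of Mechanical Engineers (1968).
10. L. R. Melhani et al., *Optimal control of pandemic dynamics via model predictive control: a health-economic trade-off analysis*, arXiv:2607.11306.
11. L. Miclo, D. Spiro and J. Weibull, *Optimal epidemic suppression under an ICU constraint*, arXiv:2005.01327.
12. B. Moosavi Ramezanzadeh, *Optimal control of an epidemic with intervention design*, arXiv:2503.22928.
13. S. Sheffield, *Best and worst policy control in low-prevalence SEIR*, arXiv:2009.07792.
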